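# When feasibility implies solvability for monotone complementarity problems in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Moré and Karamardian, a feasible complementarity problem in finite dimensions is solvable if its mapping is continuous and strictly monotone. We determine what is needed in a reflexive Banach space $X$. Let $F:X\to X^*$ be monotone and hemicontinuous, and let $K$ be a closed convex cone which is not a subspace. We prove that feasibility implies solvability on $K$ for all monotone hemicontinuous perturbations $F+G$ if and only if $F$ satisfies two explicit conditions, one on rays and one on weakly null sequences. We also prove existence theorems for multivalued mappings. Finally, we characterize the cones on which the Moré–Karamardian theorem holds for all mappings, and the strictly monotone hemicontinuous mappings on $X$ for which it holds on all cones.

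2020 *Mathematics Subject Classification.* Primary 47J20; Secondary 47H05, 49J40, 90C33.

*Keywords.* Complementarity problem, Feasibility, Monotone mapping, Reflexive Banach space, Baire category.

## 1. Introduction

Complementarity problems describe optimality in convex programming, equilibrium in economics and unilateral contact in mechanics. Let $X$ be a real reflexive Banach space, $K\subset X$ a nonempty closed convex cone, and $K^*=\{y\in X^*:\langle x,y\rangle\ge0,\ \forall x\in K\}$ its polar. Given $F:K\to2^{X^*}$, the problem $\mathrm{CP}(F)$ asks for $x$ and $y$ such that

$$x\in K,\qquad y\in F(x)\cap K^*,\qquad \langle x,y\rangle=0. \tag{1}$$

The problem is *feasible* if the first two relations can be satisfied. A basic question is when this already guarantees a solution.

For $K=\mathbb R^n_+$ it does if $F$ is affine and monotone, see Cottle and Dantzig [6]. Moré [18] proved the same for continuous strictly monotone mappings, and Karamardian [13] treated more general cones and monotone mappings which are proper at a feasible point. Megiddo [17] showed that continuity and monotonicity alone are not enough. Kumar, Sahu and Pani [14] gave multivalued versions of Karamardian's results in finite dimensions. They asked which further assumptions would carry these results over to reflexive Banach spaces.

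Several sufficient conditions are known in infinite dimensions. Lions and Stampacchia [15], Baiocchi et al. [4] and Adly, Goeleven and Théra [2] combine conditions on recession directions with compactness hypotheses. Gowda and Seidman [10] studied feasible linear problems on thin cones in Hilbert space. Strict feasibility and stability were studied by McLinden [16], Adly, Ernst and Théra [1], and He and Ng [11]. As for converses, polyhedral cones are the only finite dimensional cones on which all feasible copositive plus linear problems are solvable [10]. Ernst and Théra [9] characterized the linear operators on Hilbert space whose variational inequalities are solvable on all bounded closed convex sets.

In this paper we answer the question of [14] for monotone mappings, by conditions which are also necessary in the single valued case. For a monotone hemicontinuous $F:X\to X^*$, consider the following.

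**(R)** If $x\in K$, $0\ne d\in K$ and $t\mapsto\langle d,F(x+td)\rangle$ is constant on $[0,\infty)$, then every $\ell\in K^*$ which vanishes at $d$ also vanishes at $x$.

**(S)** There is no weakly null sequence $(u_n)$ in $K$ with $\inf_n\|u_n\|>0$ such that $\langle u_n,F(tu_n)\rangle\to0$ for every $t>0$.

Our main result, Theorem 4.5, concerns cones $K$ which are not subspaces. It states that *(R) and (S) hold if and only if, for every monotone hemicontinuous $G:X\to X^*$, the problem $\mathrm{CP}(F+G)$ is solvable whenever it is feasible.*

Strict monotonicity, strong monotonicity and strong copositivity all pass from $F$ to $F+G$. The theorem identifies the weakest sufficient hypothesis with this inheritance property. To our knowledge the necessity is new even in $\mathbb R^n$, where (S) is automatic.

The paper is arranged as follows. Section 2 collects definitions and tools. In Section 3 we prove existence theorems for multivalued mappings, using the classical recession method and Baire category. In Section 4 we construct feasible problems without solutions and prove the main theorem. In Section 5 we characterize the cones and the mappings for which the Moré–Karamardian theorem holds.

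## 2. Preliminaries

Throughout, $X$ and $K$ are as above. Our statements do not depend on the choice of an equivalent norm. By the renorming theorems of Troyanski and Asplund (see [8]), we may therefore assume that $X$ and $X^*$ are locally uniformly convex. Then $\frac12\|\cdot\|^2$ is strictly convex and of class $C^1$, and its derivative is the duality mapping $J$. Moreover, $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$ imply $x_n\to x$.

**Definition 2.1.** A mapping $F:K\to2^{X^*}$ satisfies **(H)** if it is monotone, has nonempty weakly compact convex values, and is upper semicontinuous from each line segment of $K$ to the weak topology of $X^*$. For a single valued mapping, (H) means monotone and hemicontinuous.

**Definition 2.2.** Let $F$ satisfy (H), and put
$$Q(F)=F(K)-K^*.$$
Thus $\mathrm{CP}(F-q)$ is feasible exactly when $q\in Q(F)$.

- (a) $(x_0,y_0)$ is a *feasible pair*, and $x_0$ a *feasible point*, if $x_0\in K$ and $y_0\in F(x_0)\cap K^*$.
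- (b) $\mathrm{CP}(F)$ is *stably feasible* if $0\in\operatorname{int}Q(F)$.
- (c) A vector $0\neq d\in K$ is a *recession direction* of $F$ if $\langle d,y\rangle\le0$ for all $y\in F(K)$.
- (d) $F$ is *proper* at a feasible pair $(x_0,y_0)$ if the complementarity problem for $u\mapsto F(x_0+u)-y_0$ has a bounded solution set.

For single valued mappings, (d) is Karamardian's notion [13]. For multivalued mappings it is more restrictive than [14, Definition 2.12], where the quantifiers are placed differently. A strictly monotone mapping is proper at every feasible pair, since the solution set in (d) is then $\{0\}$.

**Definition 2.3.** A mapping $F$ with (H) satisfies **(S)** on $K$ if there is no weakly null sequence $(u_n)$ in $K$ with $\inf_n\|u_n\|>0$ such that
$$\limsup_{n\to\infty}\ \sup_{y\in F(tu_n)}\langle u_n,y\rangle\le0\qquad\text{for every }t>0.$$
The cone $K$ is *thin* if it contains no weakly null sequence of unit vectors.

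For single valued $F$ this agrees with (S) of the introduction, because $\langle u_n,F(tu_n)\rangle\ge\langle u_n,F(0)\rangle\to0$. Condition (S) is unchanged when a constant is added to $F$, and it always holds on a thin cone.

The variational inequality on a nonempty closed convex set $C\subset K$ asks for $x\in C$ and $y\in F(x)$ such that

$$\langle v-x,y\rangle\ge0,\qquad\forall v\in C. \tag{2}$$

For $C=K$ it is equivalent to (1), see [12, 14]. We put $K_n=\{x\in K:\|x\|\le n\}$. By convexity, a solution of (2) on $K_n$ with $\|x\|<n$ solves (1).

**Lemma 2.4 (Browder, Hartman–Stampacchia, Minty; see [20]).** *Let $F$ satisfy (H).*

- (a) *If $C$ is bounded, then (2) has a solution.*
- (b) *A point $x\in C$ solves (2) if and only if $\langle v-x,y\rangle\ge0$ for all $v\in C$ and $y\in F(v)$. In particular, the solution set is closed and convex.*

**Lemma 2.5 (Bessaga–Pełczyński; see [3]).** *A weakly null sequence bounded away from zero has a subsequence which is a Schauder basis of its closed linear span, with uniformly bounded coefficient functionals.*

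**Lemma 2.6.** *Let $Z$ be a closed subspace of $X^*$, let $u_n\rightharpoonup0$ in $X$, and let $0<\eta_n\to0$. Suppose that the norms of the $u_n$, regarded as functionals on $Z$, are at least $\gamma>0$. Then the set of $a\in Z$ for which the sequence $\langle u_n,a\rangle/\eta_n$ is bounded above or bounded below is meager in $Z$.*

*Proof.* By symmetry, it suffices to show that each closed set $\{a\in Z:\langle u_n,a\rangle\le m\eta_n,\ \forall n\}$ has empty interior. If it contained the ball of radius $r>0$ about $a$, then $\langle u_n,a\rangle+r\gamma\le m\eta_n$ for all $n$. This is false for large $n$. $\square$

The following example shows that some additional assumption is needed in infinite dimensions.

**Example 2.7.** Let $X=\ell^2$, $K=\ell^2_+$, $Dx=(2^{-n}x_n)_n$, $a=((-1)^n/n)_n$ and
$$F(x)=Dx+\langle x-e_1,a\rangle a .$$
This mapping is affine and strictly monotone, and $e_1$ is feasible. Suppose that $x$ is a solution, and put $\lambda=\langle x-e_1,a\rangle$. Then $2^{-n}x_n+\lambda(-1)^n/n\ge0$ for all $n$, which forces $\lambda=0$. Complementarity now gives $x=0$, and hence $\lambda=1$, a contradiction.

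## 3. Existence of Solutions for Feasible Complementarity Problems

We first record what the absence of solutions implies.

**Lemma 3.1.** *Let $F$ satisfy (H), let $q_n\to0$ in $X^*$, and suppose that none of the problems $\mathrm{CP}(F-q_n)$ is solvable. Put $\eta_n=\|q_n\|+1/n$. Then there are unit vectors $u_n\in K$ such that*

- (a) *$\sup_n\langle u_n,y\rangle/\eta_n<\infty$ for every $y\in Q(F)$;*
- (b) *$\langle u_n,y\rangle\le\|q_n\|$ whenever $0<t<n$ and $y\in F(tu_n)$;*
- (c) *$u_n\rightharpoonup0$ if $F$ has no recession direction.*

*Proof.* By Lemma 2.4(a), the variational inequality for $F-q_n$ on $K_n$ has a solution. Its norm must be $n$, so we may write it as $nu_n$. By Lemma 2.4(b),

$$\langle nu_n-v,y-q_n\rangle\le0,\qquad\forall v\in K_n,\ y\in F(v). \tag{3}$$

For fixed $v\in K$, $y\in F(v)$ and $n\ge\|v\|$, this gives
$$\langle u_n,y\rangle\le\|q_n\|+\tfrac1n\langle v,y-q_n\rangle .$$
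Since $u_n$ is nonnegative on $K^*$, (a) follows. Taking $v=tu_n$ in (3) gives (b). By (a), every nonzero weak cluster point of $(u_n)$ is a recession direction. Reflexivity therefore gives (c). $\square$

**Theorem 3.2.** *Let $F$ satisfy (H). The following are equivalent.*

- (i) *$\mathrm{CP}(F)$ is stably feasible.*
- (ii) *$F$ has no recession direction, and $Q(F)$ is not meager in $X^*$.*
- (iii) *$\mathrm{CP}(F-q)$ is solvable for all $q$ in a neighborhood of $0$.*

*These conditions hold whenever $F$ has no recession direction and satisfies (S).*

*Proof.* Clearly (iii) implies (i). A recession direction is nonpositive on $Q(F)$, so (i) implies (ii).

Suppose that $F$ has no recession direction and that (iii) fails. Lemma 3.1 gives weakly null unit vectors $u_n\in K$. By part (a) of that lemma and Lemma 2.6, $Q(F)$ is meager. By part (b), (S) fails. This proves both remaining assertions. $\square$

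**Corollary 3.3.** *Let $F$ satisfy (H). Assume that $Q(F)$ is not meager, or that $F$ satisfies (S).*

- (a) *If $F$ is proper at a feasible pair, then $\mathrm{CP}(F)$ is stably feasible and solvable.*
- (b) *If $F$ is strictly monotone, then $Q(F)$ is open, and $\mathrm{CP}(F-q)$ has a unique solution $x$ whenever it is feasible.*

*Proof.* (a) Let $(x_0,y_0)$ be the pair, and put $\tilde F(u)=F(x_0+u)-y_0$. Suppose that $d$ is a recession direction of $F$. For $u\in K$ and $y\in\tilde F(u)$ we have $\langle u,y\rangle\ge0$ and $\langle d,y\rangle\le0$. Hence $\langle u-td,y\rangle\ge0$ for every $t\ge0$. By Lemma 2.4(b), every $td$ solves $\mathrm{CP}(\tilde F)$, contrary to properness. So there is no recession direction, and Theorem 3.2 applies.

(b) Apply (a) to $F-q$ for each $q\in Q(F)$. Two solution pairs $(x,y)$ and $(x',y')$ satisfy
$$\langle x-x',y-y'\rangle=-\langle x,y'\rangle-\langle x',y\rangle\le0,$$
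so $x=x'$. $\square$

**Remark 3.4.** In finite dimensions (S) is automatic. Thus Corollary 3.3 extends Corollary 5.5 of [14] and, with properness as in Definition 2.2, Theorem 5.4 of [14]. The equivalence of (i) and (iii) in Theorem 3.2 belongs to the classical theory of ranges of monotone operators [5, 16, 19]. The absence of recession directions is the condition used by Crouzeix [7] in finite dimensions, and (S) is a compactness condition of the kind used in [2, 4].

The category hypothesis covers cases where (S) fails. For instance, let $K$ be a closed half-space of $\ell^2$ and $F=A+D$, with $A$ skew and invertible and $D$ as in Example 2.7. Then (S) fails because $D$ is compact. However, $F$ is invertible by the Fredholm alternative, so $Q(F)$ has interior points.

## 4. Feasible Complementarity Problems without Solutions

From now on we mainly consider single valued mappings. If $\varphi'(x_0)=0$, a feasible point $x_0$ of $\mathrm{CP}(F)$ remains feasible for $\mathrm{CP}(F+\varphi')$. We first determine when such a perturbation can remove all solutions.

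**Lemma 4.1.** *Let $F:K\to X^*$ be monotone and hemicontinuous, and let $x_0$ be a feasible point which is not a solution. Suppose that there are weakly null unit vectors $u_n\in K$ and numbers $0<\eta_n\to0$ such that*

$$\sup_n\langle u_n,F(x)\rangle/\eta_n<\infty,\qquad\forall x\in K. \tag{4}$$

*Let $\delta>0$, and let $\rho(s)$ be either $s^2/2$ or $\sqrt{1+s^2}-1$. Then there are $f_0,f_1,\dots$ in the unit ball of $X^*$ such that $\mathrm{CP}(F+\varphi')$ has no solution, where*
$$\varphi(x)=\delta\sum_{k\ge0}2^{-k}\rho(\langle x-x_0,f_k\rangle).$$

*Proof.* In both cases $\rho'$ is strictly increasing and $|\rho'(s)|\le|s|$. Hence every such $\varphi$ is convex and $C^1$, with $\varphi'(x_0)=0$.

Let $\Sigma$ be the solution set of $\mathrm{CP}(F)$. If it is empty, take all $f_k=0$. Otherwise it is a closed convex set not containing $x_0$, so there is a unit functional $f_1$ with $\langle x-x_0,f_1\rangle>0$ on $\Sigma$. Put $f_{n+1}=Ju_n$ for $n\ge1$, and let $Z$ be the closed linear span of $f_1,f_2,\dots$. Let $\psi$ be the sum defining $\varphi$ with the term $k=0$ omitted.

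If $\mathrm{CP}(F+\psi')$ has no solution, take $f_0=0$. Otherwise fix a solution $\bar x$. Any other solution $x$ satisfies
$$\langle x-\bar x,\psi'(x)-\psi'(\bar x)\rangle\le-\langle x-\bar x,F(x)-F(\bar x)\rangle\le0 .$$
Since $\rho'$ is strictly increasing, $\langle x-\bar x,f_k\rangle=0$ for all $k\ge1$. Thus

$$\langle x-\bar x,a\rangle=0\quad\text{for all }a\in Z\text{ and all solutions }x\text{ of }\mathrm{CP}(F+\psi'). \tag{5}$$

The vector $\bar x-x_0$ does not vanish on $Z$. Indeed, if it did, then $\psi'(\bar x)=0$ and $\bar x\in\Sigma$, contrary to the choice of $f_1$.

By dominated convergence,
$$\theta_n=\eta_n+\sum_{k\ge1}2^{-k}|\langle u_n,f_k\rangle|\longrightarrow0 .$$
Each $u_n$ has norm one on $Z$. By Lemma 2.6 and Baire's theorem, there is a unit functional $f_0\in Z$ such that $\langle\bar x-x_0,f_0\rangle\ne0$ and the sequence $\langle u_n,f_0\rangle/\theta_n$ is unbounded both above and below.

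Suppose that $x$ solves $\mathrm{CP}(F+\varphi')$, and put $\lambda=\delta\rho'(\langle x-x_0,f_0\rangle)$. By (4), there is a constant $c$ such that
$$0\le\langle u_n,F(x)+\psi'(x)+\lambda f_0\rangle\le c\,\theta_n+\lambda\langle u_n,f_0\rangle,\qquad\forall n .$$
This forces $\lambda=0$. Hence $\langle x-x_0,f_0\rangle=0$, and $x$ solves $\mathrm{CP}(F+\psi')$. By (5), $\langle\bar x-x_0,f_0\rangle=0$, a contradiction. $\square$

**Theorem 4.2.** *Let $F:K\to X^*$ be monotone and hemicontinuous, and let $x_0$ be a feasible point which is not a solution. The following are equivalent.*

- (i) *$\mathrm{CP}(F)$ is stably feasible.*
- (ii) *$\mathrm{CP}(F+\varphi')$ is solvable for every convex $C^1$ function $\varphi:X\to\mathbb R$ with $\varphi'(x_0)=0$.*
- (iii) *There is $\varepsilon>0$ such that $\mathrm{CP}(F+\varphi')$ is solvable for every such $\varphi$ with $\sup_X\|\varphi'\|\le\varepsilon$.*

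*If $F$ is proper at $(x_0,F(x_0))$, these conditions hold if and only if $Q(F)$ is not meager.*

*Proof.* (i)⇒(ii). This is the argument of Brezis and Haraux [5]. If there is no solution, the variational inequality for $F+\varphi'$ on $K_n$ has a solution $x_n$ of norm $n$. Since $x_0$ minimizes $\varphi$, for $v\in K_n$ we have
$$\langle x_n-v,F(v)\rangle\le\langle x_n-v,F(x_n)\rangle\le\langle v-x_n,\varphi'(x_n)\rangle\le\varphi(v)-\varphi(x_0).$$
Thus $\sup_n\langle x_n,y\rangle<\infty$ for all $y$ in $Q(F)$, which is a neighborhood of $0$. This contradicts the Banach–Steinhaus theorem.

(ii)⇒(iii) is trivial.

(iii)⇒(i). Suppose that (i) fails, and let $\delta>0$. We construct $\varphi$ with $\|\varphi'\|\le2\delta$ for which there is no solution.

*Case 1: $F$ has no recession direction.* Choose $q_n\to0$ outside $Q(F)$. Lemma 3.1 gives weakly null unit vectors satisfying (4). Now apply Lemma 4.1 with $\rho(s)=\sqrt{1+s^2}-1$, for which $|\rho'|\le1$.

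*Case 2: $F$ has a recession direction $d$.* We may take $\|d\|=1$. Put $\ell=F(x_0)\in K^*$, so that $\langle d,\ell\rangle=0<\langle x_0,\ell\rangle$. Let $h(r)=\int_0^r\min\{s,1\}\,ds$. Writing $z=x-x_0+d$, define
$$\varphi(x)=\delta\big(h(\|z\|)-\langle z,Jd\rangle\big),\qquad\text{so that}\qquad \varphi'(x)=\delta\Big(\frac{Jz}{\max\{1,\|z\|\}}-Jd\Big).$$
Then $\varphi$ is convex and $C^1$, $\varphi'(x_0)=0$, and $\|\varphi'\|\le2\delta$. Moreover $\langle d,\varphi'(x)\rangle\le0$ for all $x$. By strict convexity of the norm, equality holds only if $z=sd$ with $s\ge1$, and then $\varphi'(x)=0$.

Suppose that $x$ solves $\mathrm{CP}(F+\varphi')$. The nonpositive numbers $\langle d,F(x)\rangle$ and $\langle d,\varphi'(x)\rangle$ have a nonnegative sum, so both vanish. Hence $x=x_0+td$ with $t\ge0$, and $\varphi'(x)=0$. Complementarity gives

$$\langle x_0,F(x)\rangle=0. \tag{6}$$

On the other hand, for $s>0$, monotonicity at the points $x+sx_0$ and $x_0$ gives
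$$s\langle x_0,F(x+sx_0)-\ell\rangle\ge-t\langle d,F(x+sx_0)-\ell\rangle\ge0 .$$
Dividing by $s$ and letting $s\downarrow0$, we get $\langle x_0,F(x)\rangle\ge\langle x_0,\ell\rangle>0$. This contradicts (6).

The last assertion follows from Theorem 3.2 and Corollary 3.3(a). $\square$

As Remark 3.4 shows, a skew part of $F$ can make $Q(F)$ large even though (S) fails. The next two lemmas isolate this skew part along a basic sequence and cancel it by a monotone mapping.

**Lemma 4.3.** *Let $F:X\to X^*$ be monotone and hemicontinuous with $F(0)=0$, and suppose that (S) fails on $K$. Then there are a weakly null basic sequence $(w_k)$ in $K$, bounded away from zero, with closed linear span $Y$, functionals $\zeta_k\in Y^\perp$, and a function $c:X\to[0,\infty)$ such that*

$$\langle w_k,F(v)\rangle+\langle v,\zeta_k\rangle\le2^{-k}c(v),\qquad\forall v\in X,\ k\ge1. \tag{7}$$

*Proof.* Let $(u_n)$ violate (S). By Lemma 2.5 we may assume that it is basic, with coefficient functionals of norm at most $\beta$. Monotonicity gives

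$$t\langle u,F(v)\rangle+\langle v,F(tu)\rangle\le\langle v,F(v)\rangle+t\langle u,F(tu)\rangle \tag{8}$$

for all $u,v\in X$ and $t>0$. Taking $u=u_n$ yields $\limsup_n\langle v,F(tu_n)\rangle\le\langle v,F(v)\rangle$. Replace $v$ by $sv$, divide by $s$, and let $s\downarrow0$. We obtain $\limsup_n\langle v,F(tu_n)\rangle\le0$ for all $v$. Thus $F(tu_n)\rightharpoonup0$ for each $t>0$.

We can therefore choose a subsequence $(w_k)$ inductively so that $y_k=F(2^kw_k)$ satisfies
$$|\langle w_j,y_k\rangle|\le2^{-j-k},\qquad\forall j,k\ge1 .$$
Here we use $F(2^ku_n)\rightharpoonup0$ for $j<k$, the failure of (S) for $j=k$, and $u_n\rightharpoonup0$ for $j>k$.

The restriction of $y_k$ to $Y$ then has norm at most $\beta$. Let $y_k'\in X^*$ be a norm preserving extension of this restriction, and put $\zeta_k=2^{-k}(y_k-y_k')\in Y^\perp$. Inequality (8) with $u=w_k$ and $t=2^k$ gives (7), with
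$$c(v)=\langle v,F(v)\rangle+1+\beta\|v\|. \qquad\square$$

**Lemma 4.4.** *Let $F:X\to X^*$ be monotone and hemicontinuous, and suppose that (S) fails on $K$. Then there is a monotone hemicontinuous $G:X\to X^*$ such that $Q(F+G)$ is meager.*

*Proof.* We may assume that $F(0)=0$, and we use the notation of Lemma 4.3. Let $c_k$ be the coefficient functionals of $(w_k)$, so that $\|c_k\|\le\beta$. Consider the closed convex cone
$$W=\{w\in Y:c_k(w)\ge0,\ \forall k\}.$$

*Step 1: an operator on $W$.* If $w\in W$ has finitely many nonzero coefficients, (7) gives
$$\Big\langle v,\sum_kc_k(w)\zeta_k\Big\rangle\le\big(\|F(v)\|+\beta c(v)\big)\|w\|,\qquad\forall v\in X.$$
By the Banach–Steinhaus theorem, there is $M$ such that $\|\sum_kc_k(w)\zeta_k\|\le M\|w\|$ for all these $w$. The Cauchy criterion now shows that
$$Bw=\sum_kc_k(w)\zeta_k$$
converges for every $w\in W$. The mapping $B:W\to Y^\perp$ is additive and positively homogeneous, and $\|Bw\|\le M\|w\|$.

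For fixed $v\in X$ we have
$$c(v)\sum_k2^{-k}c_k(w)-\langle w,F(v)\rangle-\langle v,Bw\rangle=\sum_kc_k(w)\big[2^{-k}c(v)-\langle w_k,F(v)\rangle-\langle v,\zeta_k\rangle\big].$$
By (7), the right side is a series of nonnegative weakly continuous functions of $w\in W$, so it is weakly lower semicontinuous. The first two terms on the left are continuous and linear in $w$. Hence $w\mapsto\langle v,Bw\rangle$ is weakly upper semicontinuous. Applying this also to $-v$, we see that it is weakly continuous.

*Step 2: definition of $G$.* For $v\in X$, the function
$$\Phi_v(w)=\tfrac12\|v-w\|^2+\langle v,Bw\rangle$$
is strictly convex, weakly lower semicontinuous and coercive on $W$. Let $w(v)$ be its unique minimizer. Comparison with $w=0$ gives $\|w(v)\|\le2(1+M)\|v\|$. The optimality condition is

$$\langle w'-w(v),J(v-w(v))\rangle\le\langle v,Bw'-Bw(v)\rangle,\qquad\forall w'\in W. \tag{9}$$

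Define
$$G(v)=J(v-w(v))-Bw(v).$$

*Step 3: $G$ is monotone.* Let $w=w(v)$, $\tilde w=w(\tilde v)$, $j=J(v-w)$ and $\tilde\jmath=J(\tilde v-\tilde w)$. Adding (9) for $v$ with $w'=\tilde w$ to (9) for $\tilde v$ with $w'=w$, we get
$$\langle v-\tilde v,Bw-B\tilde w\rangle\le\langle w-\tilde w,j-\tilde\jmath\rangle .$$
Therefore
$$\langle v-\tilde v,G(v)-G(\tilde v)\rangle\ge\langle(v-w)-(\tilde v-\tilde w),j-\tilde\jmath\rangle\ge0 .$$

*Step 4: $G$ is hemicontinuous.* Let $v_n\to v$, and consider a subsequence along which $w(v_n)\rightharpoonup\bar w\in W$. By Step 1, $\langle v_n,Bw(v_n)\rangle\to\langle v,B\bar w\rangle$. Minimality gives
$$\limsup_n\tfrac12\|v_n-w(v_n)\|^2+\langle v,B\bar w\rangle\le\Phi_v(w'),\qquad\forall w'\in W.$$
Hence $\bar w=w(v)$. The choice $w'=\bar w$ gives $\limsup_n\|v_n-w(v_n)\|\le\|v-\bar w\|$, so $w(v_n)\to w(v)$ in norm. Since every subsequence contains a subsequence of this kind, $G(v_n)\rightharpoonup G(v)$.

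*Step 5: $Q(F+G)$ is meager.* Take $w'=w(v)+w_k$ in (9). Since $Bw(v)\in Y^\perp$, we obtain $\langle w_k,G(v)\rangle\le\langle v,\zeta_k\rangle$. By (7),
$$\langle w_k,F(v)+G(v)\rangle\le2^{-k}c(v),\qquad\forall v\in X.$$
As $w_k\in K$, the sequence $2^k\langle w_k,y\rangle$ is bounded above for each $y\in Q(F+G)$. Lemma 2.6 completes the proof. $\square$

We can now prove the main result.

**Theorem 4.5.** *Let $X$ be a reflexive Banach space, $K\subset X$ a closed convex cone which is not a subspace, and $F:X\to X^*$ a monotone hemicontinuous mapping. The following are equivalent.*

- (i) *For every $G:K\to2^{X^*}$ satisfying (H), $\mathrm{CP}(F+G)$ is solvable whenever it is feasible.*
- (ii) *For every monotone hemicontinuous $G:X\to X^*$, $\mathrm{CP}(F+G)$ is solvable whenever it is feasible.*
- (iii) *$F$ satisfies (R) and (S) on $K$.*

*Proof.* (i)⇒(ii) is trivial.

(iii)⇒(i). Let $x_0\in K$, $g_0\in G(x_0)$ and $\ell=F(x_0)+g_0\in K^*$. If $\langle x_0,\ell\rangle=0$, then $x_0$ is a solution. So assume that $\langle x_0,\ell\rangle>0$.

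Suppose that $d$ is a recession direction of $F+G$. For $t>0$ and $g\in G(x_0+td)$, monotonicity gives
$$0\le\langle d,\ell\rangle\le\langle d,F(x_0+td)+g_0\rangle\le\langle d,F(x_0+td)+g\rangle\le0 .$$
Thus $\langle d,\ell\rangle=0$ and $\langle d,F(x_0+td)\rangle$ is constant on $[0,\infty)$, contrary to (R). So $F+G$ has no recession direction.

Fix $\bar g\in G(0)$. If $(u_n)$ is weakly null in $K$, $t>0$ and $g_n\in G(tu_n)$, then $\langle u_n,g_n\rangle\ge\langle u_n,\bar g\rangle\to0$. Hence $F+G$ inherits (S) from $F$, and Theorem 3.2 gives a solution.

(ii)⇒(iii). Suppose that (iii) fails. It suffices to find a monotone hemicontinuous $G:X\to X^*$ such that $\mathrm{CP}(F+G)$ is not stably feasible but has a feasible point which is not a solution. Theorem 4.2 then provides $\varphi$ such that $G+\varphi'$ violates (ii).

Assume first that (S) fails. Since $K$ is not a subspace, there is $x_0\in K$ with $-x_0\notin K$. Separation gives $\ell\in K^*$ with $\langle x_0,\ell\rangle>0$. Take $G$ from Lemma 4.4 and add a constant so that $(F+G)(x_0)=\ell$. This only translates the meager set $Q(F+G)$, so $G$ is as required.

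Assume next that (R) fails. Then there are $x_0\in K$, $0\ne d\in K$ and $\ell\in K^*$ with $\langle d,\ell\rangle=0<\langle x_0,\ell\rangle$, such that the mapping $F_0(v)=F(x_0+v)-F(x_0)$ satisfies $\langle d,F_0(td)\rangle=0$ for all $t\ge0$. Inequality (8) for $F_0$ gives
$$\langle d,F_0(v)\rangle+\big\langle v,\tfrac1nF_0(nd)\big\rangle\le\tfrac1n\langle v,F_0(v)\rangle,\qquad\forall v\in X.$$
By the Banach–Steinhaus theorem, the sequence $\frac1nF_0(nd)$ is bounded. Any weak cluster point $\zeta$ of it satisfies
$$\langle d,\zeta\rangle=0,\qquad\langle d,F_0(v)\rangle+\langle v,\zeta\rangle\le0,\quad\forall v\in X.$$
Choose $b\in X^*$ with $\langle d,b\rangle=1$, and define
$$G(x)=\ell-F(x_0)+\langle x-x_0,\zeta\rangle b-\langle x-x_0,b\rangle\zeta .$$
The linear part of $G$ is skew, so $G$ is monotone. We have $(F+G)(x_0)=\ell$ and $\langle d,(F+G)(x)\rangle\le0$ for all $x$. Thus $d$ is a recession direction, and $\mathrm{CP}(F+G)$ is not stably feasible. $\square$

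**Remark 4.6.** If $K$ is a subspace, every feasible point is a solution, so nothing is lost by excluding this case.

The perturbations cannot be omitted from the theorem. Let $F(x)=Mx$ on $K=\mathbb R^n_+$, with $M$ positive semidefinite. Then every feasible problem $\mathrm{CP}(F-q)$ is solvable [6]. However, (R) holds exactly when each nonzero $d\ge0$ with $d^TMd=0$ has all its coordinates positive. For every other positive semidefinite $M$, Theorem 4.5 gives a monotone perturbation with the behavior found by Megiddo [17].

**Example 4.7.** Let $\Omega$ be a bounded connected Lipschitz domain, $1<p<\infty$, $X=W^{1,p}(\Omega)$, $K=\{x:x\ge0\}$, and
$$\langle v,F(x)\rangle=\int_\Omega|\nabla x|^{p-2}\nabla x\cdot\nabla v .$$
This mapping is neither strictly monotone nor coercive. Rellich's theorem gives (S). A direction $d$ as in (R) must be a positive constant. If $\ell\in K^*$ vanishes on constants, then it vanishes on all bounded functions of $K$, and by truncation on all of $K$. So (R) holds as well. Thus, for every $G$ satisfying (H), the obstacle problem $\mathrm{CP}(F+G)$ has a solution as soon as it has a nonnegative supersolution.

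## 5. Cones and Mappings for Which the Moré–Karamardian Theorem Holds

We first fix the cone and let the mapping vary.

**Theorem 5.1.** *For a closed convex cone $K$ in a reflexive Banach space $X$, the following are equivalent.*

- (i) *$\mathrm{CP}(F)$ is solvable for every $F$ which satisfies (H) and is proper at a feasible pair.*
- (ii) *For every continuous strictly monotone $F:X\to X^*$, $\mathrm{CP}(F)$ is solvable whenever it is feasible.*
- (iii) *$K$ is thin or is a subspace.*

*If $X$ is separable, it suffices in (ii) to consider affine mappings with compact symmetric linear part.*

*Proof.* Corollary 3.3 and Remark 4.6 give (iii)⇒(i), and (i)⇒(ii) is clear.

Suppose that (iii) fails. Choose $x_0\in K$ and $\ell\in K^*$ with $\langle x_0,\ell\rangle>0$, and weakly null unit vectors $u_n\in K$. Let $Y$ be a separable closed subspace containing all $u_n$, with $Y=X$ if $X$ is separable. Choose unit functionals $g_k\in X^*$ which separate the points of $Y$.

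Let $\pi:X\to X/Y$ be the quotient map. Let $J_1$ be the duality mapping of $X/Y$ for a norm chosen as in Section 2. Define
$$F(x)=\ell+\sum_k2^{-k}\langle x-x_0,g_k\rangle g_k+\pi^*J_1\pi(x-x_0).$$
This mapping is continuous. It is strictly monotone, by the second term if $0\ne x-x'\in Y$ and by the third if $x-x'\notin Y$. The point $x_0$ is feasible and is not a solution.

Since $\pi u_n=0$, condition (4) holds with
$$\eta_n=\langle u_n,\ell\rangle+\sum_k2^{-k}|\langle u_n,g_k\rangle| .$$
Lemma 4.1 with $\rho(s)=s^2/2$ gives a mapping $F+\varphi'$ which violates (ii). If $Y=X$, this mapping is affine with compact symmetric linear part. $\square$

**Remark 5.2.** For a Hilbert space $H$, the Lorentz cone $\{(t,x)\in\mathbb R\times H:t\ge\|x\|\}$ is thin. The positive cones of $\ell^p$ and $L^p(0,1)$, $1<p<\infty$, are not thin. For these cones, $\ell$ in the proof can be any strictly positive functional. Hence strict feasibility, as used in [11, 13, 14], cannot be weakened to strict positivity of $F(x_0)$ on $K\setminus\{0\}$.

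Next we fix the mapping and let the cone vary. Condition (S) is again the exact requirement, and now only constants are added to $F$.

**Theorem 5.3.** *Let $X$ be a reflexive Banach space, and let $F:X\to X^*$ be strictly monotone and hemicontinuous. The following are equivalent.*

- (i) *On every closed convex cone of $X$ and for every $q\in X^*$, $\mathrm{CP}(F-q)$ is solvable whenever it is feasible.*
- (ii) *$F$ satisfies (S) on $X$.*

*If $F$ is bounded and linear, these conditions hold if and only if $\langle x,Fx\rangle\ge\alpha\|x\|^2$ for some $\alpha>0$ and all $x\in X$.*

*Proof.* Corollary 3.3(b) gives (ii)⇒(i).

Suppose that (ii) fails. We may assume that $F(0)=0$. Take $w_k$, $Y$ and $c$ from Lemma 4.3, applied with $K=X$. Since $\zeta_k\in Y^\perp$, (7) gives

$$\langle w_k,F(v)\rangle\le2^{-k}c(v),\qquad\forall v\in Y. \tag{10}$$

Put $x_0=w_1$ and $\eta_k=2^{-k}+|\langle w_k,F(x_0)\rangle|$. By Lemma 2.6, there is $\ell\in X^*$ with $\langle x_0,\ell\rangle>0$ such that $\langle w_k,\ell\rangle/\eta_k$ is unbounded both above and below. Let
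$$K=\{x\in Y:\langle x,\ell\rangle\ge0\},\qquad q=F(x_0)-\ell .$$
Then $K^*=\mathbb R_+\ell+Y^\perp$, and $x_0$ is feasible for $\mathrm{CP}(F-q)$.

Suppose that $x$ is a solution. Then there is $\lambda\ge0$ such that $\lambda\langle x,\ell\rangle=0$ and
$$F(x)-F(x_0)=(\lambda-1)\ell\quad\text{on }Y .$$
By (10), $(\lambda-1)\langle w_k,\ell\rangle\le(c(x)+1)\eta_k$ for all $k$, which forces $\lambda=1$. Hence $\langle x-x_0,F(x)-F(x_0)\rangle=0$, and strict monotonicity gives $x=x_0$. This contradicts $\lambda\langle x,\ell\rangle=0$. Thus (i) fails.

Finally, let $F$ be bounded and linear. Coercivity clearly implies (S). If $F$ is not coercive, there are unit vectors $u_n\rightharpoonup u$ with $\langle u_n,Fu_n\rangle\to0$. The quadratic form is weakly lower semicontinuous, so $\langle u,Fu\rangle=0$. Therefore $u=0$, and (S) fails. $\square$

## Conclusion

In a reflexive Banach space, a multivalued problem which satisfies (H) and is proper at a feasible pair is solvable, provided that its feasible right hand sides form a nonmeager set. For single valued proper mappings with a feasible point which is not a solution, this category condition is exactly what makes solvability survive small convex potentials that are stationary at that point.

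For a monotone hemicontinuous mapping defined on the whole space, and a cone which is not a subspace, (R) and (S) are necessary and sufficient for feasibility to imply solvability under all monotone hemicontinuous perturbations. With no additional assumption on the mapping, the Moré–Karamardian theorem holds precisely on thin cones and subspaces.

The converse statements in Theorems 4.2, 4.5 and 5.3 concern single valued monotone mappings. Their multivalued and pseudomonotone counterparts are not treated here.
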